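# A Short Proof of the Determinisation Gap in MDPs with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rewards of a Markov Decision Process (MDP) are only partly known, a policy of minimax regret may have to randomise. A natural way to make it deterministic is to keep its most probable action in each state. Alizadeh, Traversi and Osmani proved that, on their Trident MDP, the maximum regret of this "determinised" policy can approach twice that of the best deterministic policy. We derive their whole result from one elementary identity, with no enumeration of adversary policies or extreme rewards. The argument also replaces their informal size assumption on the parameters by exact thresholds. Applied to a two-state MDP, the same identity shows that the ratio is unbounded in general, which answers a question of theirs.

**Keywords:** Markov Decision Process, Imprecise Rewards, Minimax Regret, Deterministic Policy, Rounding

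## 1. Introduction

Planning with an MDP requires numerical rewards, but a designer can often give only a range for each of them. This leads to *MDPs with imprecise rewards* (IRMDPs). A standard criterion for solving them is *minimax regret* [1, 2], which judges a policy by its largest loss against a planner who knows the true rewards. The policies it selects are stochastic in general, whereas many users need one action per state.

Alizadeh, Traversi and Osmani [3] compute an optimal deterministic policy by branch-and-bound. Their main theoretical result explains why this effort is needed: on a three-state instance, the *Trident*, rounding an optimal stochastic policy loses a factor that tends to 2. The result consists of Propositions 1 and 2 and Lemmas 1 and 2 of [3]. The only earlier proof we know is theirs. It eliminates one action by a transfer of probability, restricts the adversary to deterministic policies, and compares nine regret expressions arising from different policies and extreme rewards.

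The tool we use comes from treatment choice. Manski [4, 5] showed that, when a population is split between two treatments, the maximum regret is the larger of two linear functions of the split, and is smallest where they meet. Lemma 1 below and its minimisation are his calculation, which we reprove. Describing a randomised decision by its marginal probabilities is also a known device in regret minimisation; see Mastin, Jaillet and Chin [6].

Our observation is that the Trident has three actions but only two outcomes, so its third action is itself a split between two treatments. The stochastic, determinised and optimal deterministic policies are therefore three points on the graph of one function, and need no separate analyses.

Section 2 fixes the notation. Section 3 proves the result of [3], using no outside result. Section 4 settles the question, raised in [3], of how large the loss from rounding can be.

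## 2. Preliminaries

**MDPs with imprecise rewards.** An IRMDP has finitely many states and actions, known transition probabilities, an initial distribution, a discount factor $\gamma$, and a polytope $\mathcal R$ of possible reward functions. As in [3], all policies are stationary. A *stochastic policy* $\pi$ assigns to each state a probability distribution on its actions. It is *deterministic* if each of these distributions is concentrated on one action. We write $V(\pi,r)$ for the expected total discounted reward of $\pi$ under $r\in\mathcal R$.

**Minimax regret.** The *regret* and the *maximum regret* of $\pi$ are

$$R(\pi,r)=\max_{\pi'}V(\pi',r)-V(\pi,r),\qquad MR(\pi)=\max_{r\in\mathcal R}R(\pi,r).$$

An *optimal stochastic policy* minimises $MR$ over all policies. An *optimal deterministic policy* minimises it over the deterministic ones.

**The determinised policy.** To *determinise* a stochastic policy is to select its most probable action in each state. In [3] the selection is made through visitation frequencies, which at any visited state are proportional to the action probabilities. No ties occur in the policies we determinise.

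## 3. Theoretical analysis of the Trident IRMDP

We first recall the instance, then compute the maximum regret of all its policies at once.

**The instance.** The Trident [3] has parameters $A,B>0$ and $T_0,T_1\geqslant0$ with $T_0+T_1=1$.

- The process starts in $s_2$. The states $s_0$ and $s_1$ are terminal, and $\gamma=1$.
- From $s_2$, action $a_0$ leads to $s_0$ and action $a_1$ leads to $s_1$. Action $a_2$ leads to $s_i$ with probability $T_i$.
- The only reward is $r_i$, collected once on reaching $s_i$, where
$$(r_0,r_1)\in\mathcal R=[-A,A]\times[-A+B,A+B].$$

A policy is a probability vector $\pi=(\pi_0,\pi_1,\pi_2)$ on the three actions. While [3] assumes $A\gg B$, our standing assumption is only $B<2A$. We set

$$U=\max_{\mathcal R}\,(r_1-r_0)=2A+B,\qquad L=\max_{\mathcal R}\,(r_0-r_1)=2A-B,$$

so that $U>L>0$.

**Lemma 1.** *Let $x=\pi_1+T_1\pi_2$ be the probability that $\pi$ reaches $s_1$. Then*

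$$MR(\pi)=\max\{U(1-x),\;Lx\}.\tag{1}$$

*Proof.* The value of $\pi$ is $(1-x)r_0+xr_1$. Since $x\in[0,1]$ and both endpoints are attained by policies, the best value is $\max\{r_1,r_0\}$. Subtracting gives

$$R(\pi,r)=\max\{(1-x)(r_1-r_0),\;x(r_0-r_1)\}.$$

Maximising each of the two terms over $\mathcal R$ gives (1). $\square$

The four parts of the following theorem contain, in order, Proposition 1, Lemma 1, Proposition 2 and Lemma 2 of [3].

**Theorem 1.** *The Trident IRMDP has the following properties.*

*(i) The optimal stochastic policies are exactly those with $x=\frac{2A+B}{4A}$. One of them is*
$$\tilde\pi=\Big(\frac{2A-B}{4A},\ \frac{2A+B}{4A},\ 0\Big).$$

*(ii) Determinising $\tilde\pi$ gives $\hat\pi=(0,1,0)$, and $MR(\hat\pi)=2A-B$.*

*(iii) The policy $\pi^*=(0,0,1)$ is an optimal deterministic policy if and only if $UT_0\leqslant L$. This holds whenever $T_1>T_0$ and $3B\leqslant 2A$, and $\pi^*$ is then the only one unless $T_1=1$. Moreover,*
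$$MR(\pi^*)=\begin{cases}A-AT_0+(A-B)T_1&\text{if } B\leqslant 2A(T_1-T_0),\\ (2A+B)T_0&\text{otherwise.}\end{cases}\tag{2}$$

*(iv) As $A/B\to\infty$ and $T_1\to\frac12^+$, at any relative speed, $\pi^*$ is eventually the optimal deterministic policy and*
$$\frac{MR(\hat\pi)}{MR(\pi^*)}\longrightarrow 2 .$$

*Proof.* (i) In (1), the first term strictly decreases with $x$ and the second strictly increases. Their maximum is therefore smallest exactly where they meet, at $x=U/(U+L)=(2A+B)/(4A)$. The policy $\tilde\pi$ has this value of $x$.

(ii) Since $B>0$, the largest entry of $\tilde\pi$ is $\tilde\pi_1$. The policy $\hat\pi$ has $x=1$, so $MR(\hat\pi)=L$.

(iii) The actions $a_0,a_1,a_2$ have $x=0,1,T_1$. By (1), their maximum regrets are

$$U,\qquad L,\qquad \max\{UT_0,\;LT_1\}.$$

As $U>L\geqslant LT_1$, the third is minimal if and only if $UT_0\leqslant L$. If $T_1>T_0$ and $3B\leqslant2A$, then $UT_0<U/2\leqslant L$, so the third is minimal, and strictly so when $T_1<1$. Formula (2) follows from

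$$LT_1=A-AT_0+(A-B)T_1,\qquad LT_1-UT_0=2A(T_1-T_0)-B.$$

(iv) Optimality follows from (iii). The ratio equals $1/\max\{(U/L)T_0,\;T_1\}$. It tends to 2 because $U/L\to1$ and $T_0,T_1\to\frac12$. $\square$

**The assumption $A\gg B$.** For fixed $T_1>T_0$, both $3B\leqslant 2A$ and $B\leqslant2A(T_1-T_0)$ hold once $A/B$ is large. Part (iii) then gives the policy and the value stated in Proposition 2 of [3]. (When $T_1=1$, the actions $a_1$ and $a_2$ coincide.) The quotient displayed in Lemma 2 of [3] is $L/(LT_1)=1/T_1$, which also tends to 2.

The size of $A/B$ needed for the first line of (2) does depend on $T_1$. For $A=100$, $B=1$ and $T_1=0.501$, that expression equals $99.699$, while the maximum regret of $\pi^*$ is $100.299$. The joint limit in (iv) can pass through such parameters, and the proof above covers them.

## 4. The determinised policy in general IRMDPs

Alizadeh et al. observe a ratio of 2.76 on a random instance and leave open how large the ratio can be [3]. Formula (1) shows that it has no finite bound. This section is not needed for Theorem 1.

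**A two-state instance.** We use an action that stays in place, a familiar ingredient in examples where randomisation helps; see [7] for one under a Bayesian criterion. Keep $\mathcal R$, $U$ and $L$ as above, and let $0<\gamma<1$. The *Loop IRMDP* is defined as follows.

- The process starts in $s$. The other state $t$ is absorbing, with a single action of reward 0.
- In $s$, action $a_0$ pays $(1-\gamma)r_0$ and stays in $s$.
- In $s$, action $a_1$ pays $r_1$ and moves to $t$.

**Proposition 1.** *For every $\rho$ with $1<\rho<1/(1-\gamma)$, there is a Loop IRMDP whose optimal stochastic policy is unique and whose determinised policy has $\rho$ times the maximum regret of the optimal deterministic policy.*

*Proof.* Take $A=(\rho+1)/4$ and $B=(\rho-1)/2$, so that $U=\rho$ and $L=1$. The value $V$ of the policy that plays $a_1$ with probability $q$ satisfies

$$V=(1-q)\big((1-\gamma)r_0+\gamma V\big)+qr_1 .$$

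Hence

$$V=(1-x)r_0+xr_1,\qquad\text{where } x=x(q)=\frac{q}{1-\gamma+\gamma q}.$$

The map $q\mapsto x(q)$ is an increasing bijection of $[0,1]$. The proof of Lemma 1 thus applies unchanged, and the maximum regret is $\max\{\rho(1-x),\,x\}$. There is a unique optimal $q$, and it satisfies

$$x(q)=\frac{\rho}{\rho+1}<\frac1{2-\gamma}=x\big(\tfrac12\big),$$

where the inequality is equivalent to $(1-\gamma)\rho<1$. So $q<\frac12$, and the determinised policy plays $a_0$, with maximum regret $\rho$. The only other deterministic policy plays $a_1$, with maximum regret 1. $\square$

For example, take $\gamma=0.95$ and $\rho=10$. The optimal stochastic policy stays in $s$ with probability $2/3$, and determinising it loses a factor of 10. Letting $\gamma\to1$ allows arbitrarily large $\rho$.

## 5. Conclusions

On the Trident, the maximum regret of a policy is $\max\{U(1-x),Lx\}$, where $x$ is its probability of reaching $s_1$. The optimal stochastic policy, the optimal deterministic policy and the limiting ratio 2 of [3] can all be read from this formula, along with the parameter ranges in which they hold. The same formula shows that determinisation has no constant approximation guarantee over all IRMDPs, even with two states, interval rewards and a unique optimal stochastic policy.
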